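\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title[The optimal accuracy of perturbed algorithms]{On the optimal accuracy of perturbed algorithms for fixed points of nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that a nonexpansive mapping $T$ in a real Hilbert space has a fixed point within distance $D$ of the starting point, and that each evaluation of $T$ carries an arbitrary error of norm at most $\delta$. We construct an algorithm, independent of $D$ and $\delta$, which makes at most $N$ evaluations and returns a point $y$ such that
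\[
\|y-Ty\|\le K\Big(\frac DN+\delta\Big),
\]
where $K$ is an absolute constant. Both terms are optimal. The fastest possible rate is therefore reached without accumulation of errors, whereas the best earlier estimate contains the term $\delta\log N$. The same result holds for Lipschitzian monotone variational inequalities. We also show that, in general Banach spaces, the optimal accuracy of the methods based on affine combinations is of order $D/N+\delta\log(D/\delta)$.
\end{abstract}
\maketitle

\section{Introduction}

Except where a Banach space is specified, $\HH$ denotes a real Hilbert space, $Q\subset\HH$ a nonempty closed convex set, and $T:Q\to Q$ a nonexpansive mapping. A starting point $x_0\in Q$ is given, and $T$ has a fixed point $x^*$ with $\|x_0-x^*\|\le D$. The mapping is accessible only through \emph{$\delta$-evaluations}: at a point $x$ of our choice we receive a vector $\widetilde Tx$ with
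\[
\|\widetilde Tx-Tx\|\le\delta .
\]
Nothing else is assumed about the errors. They may depend on the whole past of the computation, and two evaluations at the same point may differ. The letter $K$ stands for absolute constants, whose value may change from line to line.

Our question is how small the residual $\|y-Ty\|$ can be made with $N$ such evaluations. We begin with the results that lead to it.

In 1967, Halpern \cite{Hal} introduced the iteration $x_{n+1}=\alpha_nx_0+(1-\alpha_n)Tx_n$. Moudafi \cite{Mou} and Yamada \cite{Yam} adapted it to variational inequalities of the form
\begin{equation}
\text{find }q\in \operatorname{Fix}T\text{ with }\langle F(q)-f(q),x-q\rangle\ge0\text{ for all }x\in\operatorname{Fix}T. \tag{VIP}
\end{equation}
Here $f:Q\to\HH$ is $\alpha$-Lipschitzian, and $F:Q\to\HH$ is Lipschitzian and $\eta$-strongly monotone. In 2021, May and BinAli \cite{MB} unified several such schemes in the perturbed algorithm
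\begin{equation}
x_{n+1}=\beta_nx_n+(1-\beta_n)P_Q\big(\alpha_nf(x_n)+(I-\alpha_nF)Tx_n+e_n\big). \tag{HPA}
\end{equation}
For $\alpha<\eta$ and suitable parameters, they obtained strong convergence when $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$. Both conditions require the precision of the evaluations to increase without limit.

For exact evaluations, the optimal rate is known. Sabach and Shtern \cite{SS} proved that Halpern's iteration reaches a residual $O(D/N)$, and Lieder \cite{Lie} obtained the bound $2D/(N+1)$. Park and Ryu \cite{PR} showed that no deterministic algorithm improves on this bound. Contreras and Cominetti \cite{CC} proved that the order $1/N$ is also the optimal one for Mann iterations in normed spaces.

Rates for perturbed iterations were given by Bravo, Cominetti and Pavez-Sign\'e \cite{BCP}, Diakonikolas \cite{Dia}, and Dumitru and Leu\c stean \cite{DL}. In these estimates the errors of successive steps add up. For smooth convex minimization, with a different notion of error, Devolder, Glineur and Nesterov \cite{DGN} proved that every accelerated method must accumulate errors.

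The accumulation can nevertheless be made slow. The recursive regularization of Allen-Zhu \cite{AZ}, adapted to stochastic minimax problems by Chen and Luo \cite{CL}, loses only logarithmic factors. In 2026, Lee \cite{Lee} proved that, in any normed space, the inexact dual Halpern iteration has a residual of at most
\[
O(1/N)+4\sum_{i<N}\frac{\|e_i\|}{N-i+2}.
\]
For errors of size $\delta$ this is of order $1/N+\delta\log N$. To our knowledge, no better estimate was available in Hilbert spaces.

In this paper we determine the optimal order. In Hilbert spaces it is
\[
\frac DN+\delta
\]
(Theorem \ref{main}). In general Banach spaces, for the methods that form affine combinations of the computed values, it is
\[
\frac DN+\delta\log\frac D\delta
\]
(Theorem \ref{banach}). Thus the logarithm in Lee's estimate is necessary for such methods in his setting, and it can be removed in Hilbert spaces.

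The optimal algorithm consists of nested Halpern loops arranged in a weighted tree. An error common to all the evaluations only translates the operator, so what matters is the variance of the errors in each loop. In a Hilbert space these variances have a bounded weighted sum over the whole tree. An extrapolation at every second level concentrates the weight on few branches, and cutting the other branches makes the cost linear.

Section 2 collects the auxiliary results. In Section 3 we show that (HPA) can stall at a residual of order $\delta^{2/3}D^{1/3}$. Section 4 contains the optimal algorithm and its analysis, and Section 5 treats Banach spaces. The last section deals with the limit case $\alpha=\eta$, in which $F-f$ is merely monotone.

\section{Preliminaries}

Let $A$ be either a maximal monotone operator on $\HH$, or the operator $I-T$ with $T$ nonexpansive on a whole Banach space. In a Hilbert space the second case is contained in the first \cite{BC}. In both cases the resolvent $J_\lambda=(I+\lambda A)^{-1}$, $\lambda>0$, is everywhere defined and nonexpansive, and $J_\lambda(z+\lambda a)=z$ whenever $a\in Az$. Hence $A_\lambda=(I-J_\lambda)/\lambda$ is $2/\lambda$-Lipschitzian, and
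\begin{equation}\label{res}
A_\lambda c\in A(J_\lambda c),\qquad \|A_\lambda z\|\le\|a\|,\qquad \|c-J_\lambda c\|\le2\|c-x^*\|
\end{equation}
for every $c$, every $a\in Az$, and every zero $x^*$ of $A$.

The first lemma says that Halpern's iteration with a constant parameter approximates the resolvent.

\begin{lemma}\label{basic}
Let $T$ be nonexpansive on a Banach space and let $A=I-T$. For every point $c$ and all integers $\lambda,j\ge1$, one can compute with $j\lambda$ $\delta$-evaluations a point $B(c,\lambda,j)$ such that
\begin{equation}\label{B}
\|B(c,\lambda,j)-J_\lambda c\|\le2^{-j}\|c-J_\lambda c\|+\lambda\delta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=\lambda/(1+\lambda)$, $z_0=c$ and $z_{i+1}=(1-\theta)c+\theta\widetilde Tz_i$. Since $J_\lambda c=(1-\theta)c+\theta TJ_\lambda c$, we have $\|z_{i+1}-J_\lambda c\|\le\theta(\|z_i-J_\lambda c\|+\delta)$. As $\theta^\lambda\le1/2$ and $\theta/(1-\theta)=\lambda$, the point $z_{j\lambda}$ satisfies \eqref{B}.
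\end{proof}

For a probability vector $p=(p_i)$ and vectors $u_i\in\HH$ with mean $\bar u=\sum p_iu_i$, we write $\Var_p(u)=\sum p_i\|u_i-\bar u\|^2$. We shall often use the identity
\begin{equation}\label{var}
\sum_ip_i\|u_i-w\|^2=\|\bar u-w\|^2+\Var_p(u),\qquad w\in\HH .
\end{equation}

The next two results are needed only for the lower bounds. The first is due to Park and Ryu \cite{PR}.

\begin{lemma}\label{PR}
Let $N\ge1$ and $D>0$, and let $d$ be large enough. For every deterministic algorithm making $N$ exact evaluations in the Euclidean space $\mathbb R^d$, there is a nonexpansive $T:\mathbb R^d\to\mathbb R^d$, with a fixed point within distance $D$ of $x_0$, for which the output has residual at least $2D/(N+1)$.
\end{lemma}

The second is the fixed point theorem of Sine \cite{Sin} and Soardi \cite{Soa}.

\begin{lemma}\label{sine}
Every nonexpansive self-mapping of a closed ball of $\ell_\infty$ has a fixed point.
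\end{lemma}

\section{The accumulation of errors in the algorithm (HPA)}

Take $Q=\HH$, $F=I$ and $f\equiv x_0$. With $\delta$-evaluations of $T$, the algorithm (HPA) becomes
\begin{equation}\label{hpa}
x_{n+1}=a_nx_0+\beta_nx_n+b_n\widetilde Tx_n,\qquad a_n,\beta_n,b_n\ge0,\quad a_n+\beta_n+b_n=1 .
\end{equation}
This covers the iterations of Halpern and of Krasnosel'skii and Mann. No choice of the parameters, even an adaptive one, guarantees a residual of order $\delta$.

\begin{theorem}
Let $0<2\delta\le D$. There are a linear nonexpansive mapping $T$ of the Euclidean space $\mathbb R^3$, a point $x_0$ of norm $D$, and a rule for the errors, such that every sequence \eqref{hpa} satisfies
\[
\|x_n-Tx_n\|\ge(\delta^2D/4)^{1/3}\quad\text{for all }n .
\]
\end{theorem}

\begin{proof}
Let $\varepsilon=(\delta^2D/4)^{1/3}$ and $u=2\varepsilon/D\le1$, and choose $t$ with $\cos t=1-u$. On $\mathbb R\times\mathbb C$ put $x_0=(D,0)$ and
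\[
T(\xi,\zeta)=((1-u)\xi,e^{it}\zeta),\qquad \widetilde T(\xi,\zeta)=T(\xi,\zeta)+(0,\delta\zeta/|\zeta|),
\]
where $\zeta/|\zeta|$ means $1$ if $\zeta=0$. Write $x_n=(\xi_n,\zeta_n)$, and define
\[
h_0=0,\qquad h_{n+1}=\big(\beta_n+b_n(1-u)\big)h_n+b_n .
\]
By induction, $\xi_n=D(1-uh_n)$. Taking the component of $\zeta_{n+1}$ along $\zeta_n/|\zeta_n|$, we get $|\zeta_{n+1}|\ge(\beta_n+b_n\cos t)|\zeta_n|+b_n\delta$, and therefore $|\zeta_n|\ge\delta h_n$. Now
\[
\|x_n-Tx_n\|^2=u^2\xi_n^2+2u|\zeta_n|^2 .
\]
If $uh_n\le1/2$, the first term is at least $u^2D^2/4=\varepsilon^2$. Otherwise the second is at least $\delta^2/(2u)=\varepsilon^2$.
\end{proof}

\section{The optimal perturbed algorithm in Hilbert spaces}

This section is devoted to the main result.

\begin{theorem}\label{main}
For every $N\ge1$ there is a deterministic algorithm, whose parameters depend only on $N$, which makes at most $N$ $\delta$-evaluations of $T$ and returns $y\in Q$ with
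\begin{equation}\label{rate}
\|y-Ty\|\le K\Big(\frac DN+\delta\Big).
\end{equation}
Conversely, if $\delta\le D$, no deterministic algorithm making $N$ $\delta$-evaluations guarantees, in all dimensions, a residual smaller than $\max\{2D/(N+1),\delta\}$.
\end{theorem}

We describe the algorithm in a form that will also serve in Section 6. Let $A$ be maximal monotone on $\HH$, with $0\in Ax^*$ and $\|x_0-x^*\|\le D$. Suppose that we have a routine $B(c,\lambda,j)$ which satisfies \eqref{B} and has cost $j\lambda$. Each use of it is called a \emph{basic call}.

Fix an integer $L\ge0$. For $0\le k\le L$ put
\[
m_k=\begin{cases}2^{8},&k\text{ even},\\ 2^{37},&k\text{ odd},\end{cases}\qquad
\rho_k=1-\frac1{m_k},\qquad \lambda_k=\prod_{i=k}^{L-1}m_i,\qquad
\tau_k=\frac1{36}\Big(\frac32\Big)^k\frac{\lambda_k}{\lambda_0}.
\]
In particular $\lambda_L=1$. Define decreasing probability distributions on $\{0,1,2,\dots\}$ by
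\[
\pi_k(j)=\frac{\rho_k^j}{m_k}\quad(k\text{ odd}),\qquad
\pi_k(j)=\frac{\rho_k^j}{m_k^2}+\rho_k\mathbf 1_{\{j=0\}}\quad(k\text{ even}).
\]
The recursive procedure $R_k(c,\omega)$, with \emph{level} $k$, \emph{centre} $c\in\HH$ and \emph{weight} $\omega>0$, has four steps.

\begin{enumerate}
\item Compute $z_0=B\big(c,\lambda_k,23+\log_2(\lambda_0/\lambda_k)\big)$.
\item If $k=L$, let $n=0$. Otherwise let $n$ be the number of integers $j\ge0$ such that $\omega\pi_k(j)\ge\tau_{k+1}$.
\item For $i=1,\dots,n$, compute
\[
z_i=R_{k+1}\Big(\frac c{m_k}+\rho_kz_{i-1},\ \omega\pi_k(n-i)\Big).
\]
\item If $k$ is even and $n\ge1$, return $z_n+\rho_k(m_k-1)(z_n-z_{n-1})$. Otherwise return $z_n$.
\end{enumerate}

The \emph{nested perturbed algorithm} (NPA) runs $R_0(x_0,1)$. Among the calls of level $L$ it selects one for which $\|c-z_0\|$ is smallest, and it outputs the corresponding $z_0$. The weights, and hence the tree of calls, depend only on $L$.

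\begin{proposition}\label{npa}
The algorithm {\rm(NPA)} is well defined and costs at most $K\lambda_0$. If $y$ is its output, there are $z\in\HH$ and $a\in Az$ such that
\[
\|y-z\|+\|a\|\le K\Big(\frac D{\lambda_0}+\delta\Big).
\]
\end{proposition}

The proof rests on the following notion. Let $\lambda>0$, $e\in\HH$ and $s\ge0$. We say that $y$ is an \emph{$(e,s)$-resolvent of $c$ at scale $\lambda$} if
\begin{equation}\label{P}
\|y-z\|^2\le\|c-z-\lambda(a+e)\|^2+\lambda^2s\quad\text{whenever }a\in Az .
\end{equation}
We call $e$ the \emph{bias}, $s$ the \emph{defect}, and $g=(c-y)/\lambda$ the \emph{slope}. Expanding the square shows that \eqref{P} is equivalent to
\begin{equation}\label{Pp}
2\langle y-z,g-e-a\rangle+\lambda\|g-e-a\|^2+\lambda s\ge0\quad\text{whenever }a\in Az .
\end{equation}
For $e=0$, inequalities of this kind occur in the hybrid proximal extragradient method of Solodov and Svaiter \cite{SoS}, and averaging them is akin to the transportation formula of \cite{BSS}. Here we keep the bias separate from the defect, because the two propagate differently.

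The first lemma produces such resolvents.

\begin{lemma}\label{scale}
\leavevmode
\begin{enumerate}
\item[(i)] Every $y\in\HH$ is an $(e,\|e\|^2)$-resolvent of $c$ at scale $\lambda$, where $e=(J_\lambda c-y)/\lambda$.
\item[(ii)] Let $y'$ be an $(e,s')$-resolvent of some point at scale $\mu<\lambda$, with slope $g$. Then $y=c-\lambda g$ is an $(e,s)$-resolvent of $c$ at scale $\lambda$, where
\[
s=\frac\mu\lambda s'+\frac{\|y-y'\|^2}{\lambda(\lambda-\mu)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a\in Az$ and $d=g-e-a$. In case (ii), inequality \eqref{Pp} at scale $\mu$ gives
\[
2\langle y-z,d\rangle+\lambda\|d\|^2\ge-\mu s'+2\langle y-y',d\rangle+(\lambda-\mu)\|d\|^2\ge-\mu s'-\frac{\|y-y'\|^2}{\lambda-\mu}.
\]
In case (i), put $y'=J_\lambda c$. Then $g-e=A_\lambda c\in Ay'$, so $\langle y'-z,d\rangle\ge0$, and the same computation applies with $\mu=0$.
\end{proof}

The second lemma shows that one Halpern loop averages the biases and damps the defects.

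\begin{lemma}\label{loop}
Let $m\ge2$, $\rho=1-1/m$ and $n\ge1$. Let $z_0$ be an $(e_0,s_0)$-resolvent of $c$ at scale $\lambda$. For $1\le i\le n$, let $z_i$ be an $(e_i,s_i)$-resolvent of $c_i=c/m+\rho z_{i-1}$ at scale $\lambda/m$. Denote the slopes by $g_0,\dots,g_n$. Define a probability vector $r$ by $r_0=\rho^n$ and $r_i=\rho^{n-i}/m$ for $i\ge1$, and put
\[
\bar e=\sum_{i=0}^nr_ie_i,\qquad \sigma=\Var_r(e)+r_0s_0+\frac1m\sum_{i=1}^nr_is_i .
\]
Then $z_n$ is an $(\bar e,\sigma)$-resolvent of $c$ at scale $\lambda$, with slope $\sum r_ig_i$. Moreover,
\begin{equation}\label{osc}
\|z_n-z_{n-1}\|^2\le13m\lambda^2\sigma,\qquad \Var_r(g)\le27m^2\sigma .
\end{equation}
\end{lemma}

\begin{proof}
The formula for the slope follows from
\[
c-z_0=\lambda g_0,\qquad c-z_i=\rho(c-z_{i-1})+\frac\lambda mg_i .
\]
Let $a\in Az$ and $b_i=c-z-\lambda(a+e_i)$. Then $\|z_0-z\|^2\le\|b_0\|^2+\lambda^2s_0$. For $i\ge1$ we have $c_i-z-\frac\lambda m(a+e_i)=\rho(z_{i-1}-z)+b_i/m$, so \eqref{P} and \eqref{var} yield
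\[
\|z_i-z\|^2\le\rho\|z_{i-1}-z\|^2+\frac1m\|b_i\|^2-\frac\rho m\|z_{i-1}-z-b_i\|^2+\frac{\lambda^2}{m^2}s_i .
\]
Multiply by $\rho^{n-i}$, add, and apply \eqref{var} to $\sum r_i\|b_i\|^2$. This gives
\begin{equation}\label{energy}
\|z_n-z\|^2+\rho\sum_{i=1}^nr_i\|z_{i-1}-z-b_i\|^2\le\|c-z-\lambda(a+\bar e)\|^2+\lambda^2\sigma ,
\end{equation}
which proves the first assertion.

To prove \eqref{osc}, choose $z=J_\lambda(c-\lambda\bar e)$ and $a=A_\lambda(c-\lambda\bar e)$. The right side of \eqref{energy} is then $\lambda^2\sigma$, and $b_i=\lambda(\bar e-e_i)$. With $t_i=\|z_i-z\|^2/\lambda^2$, we obtain
\[
t_n\le\sigma,\qquad r_0t_0\le\sigma,\qquad \sum_{i=1}^nr_it_{i-1}\le\frac{2\sigma}\rho+2\Var_r(e)\le6\sigma .
\]
Since $r_n=1/m$, we have $t_{n-1}\le6m\sigma$. Hence $2t_n+2t_{n-1}\le13m\sigma$, which gives the first inequality in \eqref{osc}.

Since $r_1\le\dots\le r_n\le1$, we also have $\sum_{i\ge1}r_it_i\le7\sigma$. Put $u=(c-z)/\lambda$. Then
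\[
\lambda(g_0-u)=z-z_0,\qquad \lambda(g_i-u)=(m-1)(z_{i-1}-z)-m(z_i-z)\quad(i\ge1).
\]
Consequently,
\[
\Var_r(g)\le\sum_{i=0}^nr_i\|g_i-u\|^2\le\sigma+2m^2(6\sigma+7\sigma)\le27m^2\sigma .\qedhere
\]
\end{proof}

The third lemma shows that the extrapolation in step (4) moves almost all the weight to the last step of the loop, at the price of a factor that depends only on $m$.

\begin{lemma}\label{extra}
In the setting of Lemma \ref{loop}, put
\[
y=z_n+\rho(m-1)(z_n-z_{n-1}),\qquad p_i=\frac{r_i}m+\rho\mathbf 1_{\{i=n\}},\qquad E=\Var_p(e)+\sum_{i=0}^np_is_i .
\]
Then $y$ is a $(\sum p_ie_i,s)$-resolvent of $c$ at scale $\lambda$, with slope $\sum p_ig_i$, for some $s\le14m^4E$. Moreover, $\Var_p(g)\le27m^4E$.
\end{lemma}

\begin{proof}
Let $\hat y=c-\lambda g_n=z_n+(m-1)(z_n-z_{n-1})$. By Lemma \ref{scale}(ii) with $\mu=\lambda/m$, the point $\hat y$ is an $(e_n,\hat s)$-resolvent of $c$ at scale $\lambda$, where
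\[
\hat s=\frac{s_n}m+m(m-1)\frac{\|z_n-z_{n-1}\|^2}{\lambda^2}\le m\sigma+13m^2(m-1)\sigma\le13m^3\sigma .
\]
Here we used \eqref{osc} and $\sigma\ge s_n/m^2$.

Now $y=z_n/m+\rho\hat y$, which gives the slope of $y$. Average the inequalities \eqref{P} for $z_n$ and $\hat y$, and use the convexity of $\|\cdot\|^2$ on the left and \eqref{var} on the right. We find that $y$ is a $(\bar e/m+\rho e_n,s)$-resolvent with
\[
s=\frac\rho m\|e_n-\bar e\|^2+\frac\sigma m+\rho\hat s .
\]
On the other hand,
\[
\Var_p(e)=\frac1m\Var_r(e)+\frac\rho m\|e_n-\bar e\|^2 .
\]
Together with $r_i\le mp_i$, this gives $\sigma\le mE$ and $s\le E+13m^3\sigma\le14m^4E$. Finally, $p_i\le mr_i$ for all $i$, so $\Var_p(g)\le m\Var_r(g)\le27m^4E$.
\end{proof}

We can now analyse the whole tree.

\begin{proof}[Proof of Proposition \ref{npa}]
Put $\varepsilon=2(D/\lambda_0+\delta)$. By a \emph{call of level $k$} we mean a call of $R_k$. It has $n+1$ children: the basic call in step (1), and the $n$ calls in step (3).

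Attach to it a probability vector $p=(p_0,\dots,p_n)$. If $n=0$, take $p_0=1$. If $n\ge1$, take $p=r$ from Lemma \ref{loop} when $k$ is odd, and $p$ from Lemma \ref{extra} when $k$ is even, with $m=m_k$. In all cases $p_i=\pi_k(n-i)$ for $i\ge1$. Give the basic call the weight $\omega p_0$. Then the $i$-th child has weight $\omega p_i$ for every $i$. The basic calls are the leaves of a finite tree, and their weights add up to $1$.

Starting from the leaves, Lemmas \ref{scale}(i), \ref{loop} and \ref{extra} assign a bias $e$, a defect $s$ and a slope $g$ to the output of every call. When $n=0$, these are inherited from the basic call. Writing $e_i,s_i,g_i$ for the data of the children of a call of level $k$, we have
\begin{gather}
e=\sum p_ie_i,\qquad g=\sum p_ig_i,\qquad \Var_p(g)\le K\Big(\Var_p(e)+\sum p_is_i\Big),\label{mart}\\
s\le\begin{cases}
2^{36}\big(\Var_p(e)+p_0s_0+\sum_{i\ge1}p_is_i\big),&k\text{ even},\\[2pt]
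\Var_p(e)+p_0s_0+2^{-37}\sum_{i\ge1}p_is_i,&k\text{ odd}.
\end{cases}\label{def}
\end{gather}

\emph{Step 1: the cost.} Each call of level $k$ has weight at least $\tau_k$, so there are at most $1/\tau_k$ of them. Each makes one basic call, of cost at most $(23+37k)\lambda_k$. The total cost is therefore at most
\[
36\lambda_0\sum_{k\ge0}(2/3)^k(23+37k)\le K\lambda_0 .
\]

\emph{Step 2: the calls of level $L$ have total weight at least $1/2$.} Let $j_0,\dots,j_{L-1}$ be independent random integers with laws $\pi_0,\dots,\pi_{L-1}$, and let $\Omega_k=\prod_{i<k}\pi_i(j_i)$. The total weight in question is the probability that $\Omega_k\ge\tau_k$ for all $1\le k\le L$.

Put $\theta_i=m_i^{-1/2}\sum_j\sqrt{\pi_i(j)}$. Since $\sum_j\rho_i^{j/2}\le2m_i$, we have $\theta_i\le2$ for odd $i$, and $\theta_i\le3m_i^{-1/2}=3/16$ for even $i$. Hence $\prod_{i<k}\theta_i\le(3/8)^{k/2}$. By Markov's inequality,
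\[
\mathbb P(\Omega_k<\tau_k)\le\tau_k^{1/2}\,\mathbb E\,\Omega_k^{-1/2}=\frac16\Big(\frac32\Big)^{k/2}\prod_{i<k}\theta_i\le\frac16\Big(\frac34\Big)^k .
\]
These bounds add up to $1/2$ over $k\ge1$. In particular, calls of level $L$ exist, and (NPA) is well defined.

\emph{Step 3: every basic call has bias of norm at most $\varepsilon$.} We argue by induction in the order of execution. Consider a basic call, and suppose that the claim holds for all earlier ones, whose defects are then at most $\varepsilon^2$.

By \eqref{mart}, every call already completed has $\|e\|\le\varepsilon$ and $\Var_p(e)\le\varepsilon^2$. By \eqref{def} and downward induction on the level, its defect is at most $5\varepsilon^2$ at an odd level, and at most $6\cdot2^{36}\varepsilon^2$ at an even level. Apply \eqref{P} with $(z,a)=(x^*,0)$. For every completed call at scale $\lambda$, basic or not, the centre $c$ and the output $y$ satisfy
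\begin{equation}\label{crude}
\|y-x^*\|\le\|c-x^*\|+\lambda(\|e\|+\sqrt s)\le\|c-x^*\|+2^{20}\lambda\varepsilon .
\end{equation}

Now take an unfinished call of level $k$ with centre $c$. Since $\rho_k\lambda_k+\lambda_k/m_k=\lambda_k$, induction on $i$ shows that the points $z_i$ computed so far lie within distance $\|c-x^*\|+2^{20}\lambda_k\varepsilon$ of $x^*$. By convexity, so does the centre of its current child. Following the chain of unfinished calls from the root, we conclude that the centre $c$ of our basic call satisfies
\[
\|c-x^*\|\le D+2^{20}\varepsilon\sum_k\lambda_k\le2^{21}\lambda_0\varepsilon .
\]
If its scale is $\lambda$, then \eqref{B} and \eqref{res} give
\[
\|e\|\le\frac{2^{-23}}{\lambda_0}\|c-J_\lambda c\|+\delta\le\frac\varepsilon2+\delta\le\varepsilon .
\]
This proves the claim, and \eqref{crude} now holds for all calls.

\emph{Step 4: summation over the tree.} By \eqref{mart} and \eqref{var}, the sum of the weighted variances over the calls of all levels telescopes:
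\begin{equation}\label{pars}
\sum\omega\Var_p(e)=\sum_{\text{leaves}}\omega\|e\|^2-\|e_{\rm root}\|^2\le\varepsilon^2 .
\end{equation}
Also $\sum\omega p_0s_0\le\varepsilon^2$, by Step 3. Let $\Sigma_{\rm even}$ and $\Sigma_{\rm odd}$ be the sums of $\omega s$ over the calls of even and of odd level. From \eqref{def},
\[
\Sigma_{\rm even}\le2^{36}(2\varepsilon^2+\Sigma_{\rm odd}),\qquad \Sigma_{\rm odd}\le2\varepsilon^2+2^{-37}\Sigma_{\rm even}.
\]
Hence $\Sigma_{\rm odd}\le6\varepsilon^2$ and $\Sigma_{\rm even}\le2^{39}\varepsilon^2$, independently of $L$. By \eqref{mart}, it follows that $\sum\omega\Var_p(g)\le K\varepsilon^2$.

At the root, \eqref{crude} gives $\|g_{\rm root}\|\le2D/\lambda_0+2^{20}\varepsilon$. The identity in \eqref{pars}, applied to the slopes, now yields
\[
\sum_{\text{leaves}}\omega\|g\|^2=\|g_{\rm root}\|^2+\sum\omega\Var_p(g)\le K\varepsilon^2 .
\]
By Step 2, the leaves at scale $\lambda_L=1$ have total weight at least $1/2$. Their slopes are the vectors $c-z_0$ compared by (NPA). So the selected centre $c$ and the output $y$ satisfy $\|c-y\|\le K\varepsilon$. Take $z=J_1c$ and $a=c-z\in Az$. Step 3 gives $\|y-z\|\le\varepsilon$, and hence $\|a\|\le K\varepsilon$.
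\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The mapping $TP_Q$ is nonexpansive on $\HH$ and fixes $x^*$. Also $\|P_Qy-TP_Qy\|\le\|y-TP_Qy\|$ for every $y$. We may therefore assume that $Q=\HH$.

Apply Proposition \ref{npa} to $A=I-T$, with the routine of Lemma \ref{basic}. Let $K_0\lambda_0$ be the bound on the cost. If $N<K_0$, return $x_0$, whose residual is at most $2D$. Otherwise take the largest $L$ for which $K_0\lambda_0\le N$. Then $\lambda_0\ge2^{-37}N/K_0$, and \eqref{rate} follows from
\[
\|y-Ty\|\le\|z-Tz\|+2\|y-z\| .
\]

The first lower bound is Lemma \ref{PR}. For the second, let $v$ be a unit vector and answer every query with $x_0$. This is consistent with both constant mappings $T\equiv x_0\pm\delta v$, and any output has residual at least $\delta$ for one of them.
\end{proof}

\begin{remark}
Suppose that $\alpha<\eta$. By \cite[Section 3]{MB}, there is $\sigma_0>0$ such that, for small $t>0$, the mapping $\varphi_t=P_Q(tf+(I-tF)T)$ is a $(1-\sigma_0t)$-contraction. Its fixed point $x_t$ tends to the solution $q^*$ of (VIP) as $t\to0$. Applied to $\varphi_t$, Theorem \ref{main} gives a point $y$ with $\|y-\varphi_ty\|=O(1/N+\delta)$, and hence $\|y-x_t\|=O((1/N+\delta)/t)$. If $1/N+\delta=o(t)$, we obtain both $y\to q^*$ and $\|y-Ty\|=O(t)$.
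\end{remark}

\section{The study of the Banach space case}

We say that a method is \emph{affine} if each of its queries, and its output, belongs to the affine hull of $x_0$ and of the values $\widetilde Tx$ received before. The coefficients may be chosen in any way. The iterations of Mann, Halpern and Ishikawa, their inertial variants, the dual Halpern iteration, Anderson's method and (NPA) are all affine.

\begin{theorem}\label{banach}
Let $N\ge1$ and $0<4\delta\le D$. Consider nonexpansive mappings $T:X\to X$ of a Banach space $X$ which have a fixed point within distance $D$ of $x_0$.
\begin{enumerate}
\item[(i)] There is an affine method, making at most $N$ $\delta$-evaluations, whose output satisfies, for all such $X$ and $T$,
\[
\|y-Ty\|\le K\Big(\frac DN+\delta\log\frac D\delta\Big).
\]
\item[(ii)] Let $X=\ell_\infty$. For every affine method making $N$ $\delta$-evaluations, there are such a mapping $T$ and admissible errors for which
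\[
\|y-Ty\|\ge\max\Big\{\frac D{N+1},\ \frac\delta9\log_2\frac D\delta\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (i) is essentially contained in \cite{Lee}. For completeness we give a short proof by recursive regularization. The new part is (ii).

Its proof combines, at the scales $2,4,\dots,2^\ell$, the classical shift mappings of the theory of minimal displacement (see Goebel \cite{Goe}). Each of them moves every point by more than $1$, and increases distances by at most $1$. We need a norm in which the displacements add up while the increases do not. For $v\in[0,\infty)^\ell$ put
\[
\nu(v)=\max_{1\le i\le\ell}\Big(3v_i+\sum_{j>i}v_j\Big).
\]
Let $V$ be the product of $\ell$ copies of $c_0$, with the norm $\|x\|=\nu(\|x^1\|_\infty,\dots,\|x^\ell\|_\infty)$.

\begin{lemma}\label{rough}
There is a mapping $S:V\to V$ such that, for all $x,y\in V$,
\[
\|Sx\|\le3\cdot2^\ell,\qquad \|x-Sx\|\ge\ell+2,\qquad \|Sx-Sy\|\le\|x-y\|+6 .
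\]
\end{lemma}

\begin{proof}
For $1\le j\le\ell$ let $h_j(t)=\min\{2^j,t^+/(1-2^{-j})\}$, and define $S_j:c_0\to c_0$ by
\[
S_j\xi=(2^j,h_j(\xi_1),h_j(\xi_2),\dots).
\]
Put $Sx=(S_1x^1,\dots,S_\ell x^\ell)$. Then $\|Sx\|\le\nu(2,4,\dots,2^\ell)=3\cdot2^\ell$.

Suppose that $\|\xi-S_j\xi\|_\infty\le1$. Then $\xi_1\ge2^j-1$. Since $h_j(t)=2^j$ for $t\ge2^j-1$, induction gives $\xi_n\ge2^j-1$ for all $n$, which is impossible in $c_0$. Therefore $\|x-Sx\|\ge\nu(1,\dots,1)=\ell+2$.

Finally, let $v_j=\|x^j-y^j\|_\infty$ and $w_j=\|S_jx^j-S_jy^j\|_\infty$. We have $w_j\le2^j$ and $w_j-v_j\le2^{-j}w_j$. Let $i$ attain the maximum in $\nu(w)$. Comparing $i$ with an index $j>i$, we get
\[
2w_j\le t_j:=3w_i+\sum_{i<k<j}w_k .
\]
Thus $t_{j+1}=t_j+w_j\le\frac32t_j$. As $t_{i+1}\le3\cdot2^i$, it follows that $w_j\le2^i(3/2)^{j-i}$. Hence
\[
\nu(w)-\nu(v)\le3\cdot2^{-i}w_i+\sum_{j>i}2^{-j}w_j\le3+\sum_{n\ge1}(3/4)^n=6 .\qedhere
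\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{banach}]
(i) If $N<8$, return $x_0$. Otherwise let $L$ be the largest integer with $2^L\le\min\{N/8,D/\delta\}$. Put $\mu_k=2^{L-k}$ and
\[
y_0=x_0,\qquad y_{k+1}=B(y_k,\mu_k,k+3)\quad(0\le k<L).
\]
This takes at most $8\cdot2^L\le N$ evaluations. Let $A=I-T$ and $u_k=\|A_{\mu_k}y_k\|$. By \eqref{res}, we have $u_0\le2D/2^L$ and $\|A_{\mu_{k+1}}J_{\mu_k}y_k\|\le u_k$. Since $A_{\mu_{k+1}}$ is $4/\mu_k$-Lipschitzian, \eqref{B} gives
\[
u_{k+1}\le(1+2^{-k-1})u_k+4\delta .
\]
Thus $u_L\le3(u_0+4L\delta)$. We return $y_L$, for which
\[
\|Ay_L\|\le\|AJ_1y_L\|+2\|y_L-J_1y_L\|=3u_L\le18D\,2^{-L}+36L\delta .
\]

(ii) We may take $x_0=0$. The mapping $T\xi=(D,\xi_1,\xi_2,\dots)$ fixes $(D,D,\dots)$. After $N$ exact evaluations, the output $y$ is supported on the first $N$ coordinates. The first $N+1$ coordinates of $Ty-y$ then add up to $D$, so $\|y-Ty\|\ge D/(N+1)$.

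For the other bound, rescale so that $\delta=3$. Put $\ell=\lfloor\log_2(D/\delta)\rfloor\ge2$ and $R=3\cdot2^\ell\le D$. Since $V$ is separable, we may regard it as a subspace of $\ell_\infty$. Let $\chi$ be the projection of $\mathbb R$ onto $[-R,R]$. Following McShane \cite{McS}, define
\[
(Ty)_n=\chi\Big(3+\inf_{x\in V}\big[(Sx)_n+\|y-x\|\big]\Big),\qquad y\in\ell_\infty .
\]
This mapping is nonexpansive and takes its values in the ball of radius $R$. By Lemma \ref{sine}, it has a fixed point in that ball.

If $y\in V$, Lemma \ref{rough} shows that the infimum lies between $(Sy)_n-6$ and $(Sy)_n$. As $|(Sy)_n|\le R$, we get $\|Ty-Sy\|\le3$. We may therefore answer each query $x\in V$ with $Sx$. An affine method then never leaves $V$, and its output satisfies
\[
\|y-Ty\|\ge\ell-1\ge\frac{\ell+1}3\ge\frac\delta9\log_2\frac D\delta .\qedhere
\]
\end{proof}

\begin{remark}\label{clip}
The restriction to affine methods is needed in (ii). In $\ell_\infty$, let $y_n$ be the coordinatewise projection of $\widetilde Tx_n$ onto the intersection of the closed balls with centres $y_k$ and radii $\|x_n-x_k\|$, $k<n$. By induction these balls meet pairwise, so their intersection is a nonempty box.

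If $\|y_k-Tx_k\|\le\delta$ for $k<n$, then in each coordinate the lower end of the box is at most $Tx_n+\delta$, and the upper end is at least $Tx_n-\delta$. Hence $\|y_n-Tx_n\|\le\delta$ as well, while the correspondence $x_n\mapsto y_n$ is exactly nonexpansive.

Now take $x_n=(2x_0+ny_{n-1})/(n+2)$. Then $\|y_n-x_0\|\le2D+(n+1)\delta$, and the usual estimate for Halpern's iteration \cite{SS,CC} gives $\|x_N-Tx_N\|\le K(D/N+\delta)$.
\end{remark}

\section{The study of the limit case $\alpha=\eta$}

When $\alpha=\eta$, the operator $G=F-f$ is Lipschitzian and monotone, but it need not be strongly monotone. We consider the case $T=I$, so that (VIP) is posed on $Q$, and we let the errors affect $G$. The result holds for every Lipschitzian monotone operator.

\begin{theorem}\label{vi}
Let $G:Q\to\HH$ be monotone and $\Lambda$-Lipschitzian, with $\Lambda>0$. Suppose that some $x^*\in Q$ with $\|x_0-x^*\|\le D$ satisfies $\langle Gx^*,x-x^*\rangle\ge0$ for all $x\in Q$. There is an algorithm, whose parameters depend only on $N$ and $\Lambda$, which makes at most $N$ $\delta$-evaluations of $G$ and returns $y\in Q$ with
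\[
\Lambda\big\|y-P_Q\big(y-\Lambda^{-1}Gy\big)\big\|\le K\Big(\frac{\Lambda D}N+\delta\Big).
\]
For $\delta\le\Lambda D/2$ this order is optimal.
\end{theorem}

\begin{proof}
We may assume that $\Lambda=1$. Let $N_Q$ be the normal cone operator of $Q$. By \cite{Roc}, the operator $A=G+N_Q$ is maximal monotone. We construct a routine satisfying \eqref{B} by means of Tseng's method \cite{Tse}.

Fix $c$ and an integer $\lambda\ge1$, and put $z=J_\lambda c$ and $Hx=Gx+(x-c)/\lambda$. The operator $H$ is $2$-Lipschitzian and $1/\lambda$-strongly monotone, and $0\in Hz+N_Qz$. For $x\in Q$ define
\[
w=P_Q\big(x-\tfrac14Hx\big),\qquad v=w-\tfrac14(Hw-Hx),\qquad \Phi x=P_Qv .
\]
Since $4(x-v)\in Hw+N_Qw$, we have $\langle x-v,w-z\rangle\ge\|w-z\|^2/(4\lambda)$. Also $\|v-w\|\le\frac12\|x-w\|$. Therefore
\begin{align*}
\|v-z\|^2&=\|x-z\|^2-\|x-w\|^2+\|v-w\|^2-2\langle x-v,w-z\rangle\\
&\le\|x-z\|^2-\frac34\|x-w\|^2-\frac1{2\lambda}\|w-z\|^2\le\Big(1-\frac1{4\lambda}\Big)\|x-z\|^2 .
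\end{align*}
Thus $\|\Phi x-z\|\le(1-\frac1{8\lambda})\|x-z\|$.

Two $\delta$-evaluations give $w$ with an error of at most $\delta/4$, and $\Phi x$ with an error of at most $\frac\delta4+\frac14(\frac\delta2+2\delta)\le\delta$. Starting from $P_Qc$ and making $8j\lambda$ such steps, we reach a point of $Q$ within distance $2^{-j}\|c-z\|+8\lambda\delta$ of $z$. This is \eqref{B} with $8\delta$ in place of $\delta$, at the price of $16j\lambda$ evaluations.

Choose $L$ as in the proof of Theorem \ref{main}, with $16K_0$ in place of $K_0$. Proposition \ref{npa} gives $y,z\in Q$ and $a\in Az$ with $\|y-z\|+\|a\|\le K(D/N+\delta)$. Since $z=P_Q(z-Gz+a)$ and the mapping $x\mapsto x-P_Q(x-Gx)$ is $3$-Lipschitzian,
\[
\|y-P_Q(y-Gy)\|\le\|a\|+3\|y-z\| .
\]
If $N<16K_0$, we return $x_0$, whose residual is at most $3D$. The optimality follows from Theorem \ref{main} by taking $Q=\HH$ and $G=\frac\Lambda2(I-T)$.
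\end{proof}

\begin{remark}
The constant $K$ produced by our proof of Theorem \ref{main} is very large, and (NPA) is meant to settle the optimal order rather than to be implemented as it stands. It would be useful to have an algorithm of the same order with small constants. In view of Remark \ref{clip}, we also leave open whether there is a Banach space in which the term $\delta\log(D/\delta)$ is unavoidable for all algorithms, affine or not.
\end{remark}

\end{document}
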